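# Wireless Max–Min Utility Fairness From One-Bit Feedback: Minimax Regret Under General Monotonic Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Max–min utility fairness under monotonic constraints is usually computed by a normalized fixed-point iteration that evaluates every utility exactly. This paper determines, up to logarithmic factors, the cost of fairness when the utilities are unknown and each of the $L$ users observes one noisy bit per slot. The mean utilities are assumed to be bounded, competitive and directionally monotone. No convexity or fading model is assumed. Regret is the shortfall of the worst user's cumulative utility over $T$ slots, relative to the best fixed feasible power vector in a log-power range $D$. If that vector is charged an own-power margin $\delta\le D/2$, the minimax regret over this class is $\tilde\Theta(\min\{T,\sqrt{LT},\sqrt{TD/\delta}\})$. For utilities that are $\Lambda$-Lipschitz in own log-power, with $\Lambda D\ge1$ and no margin, it is $\tilde\Theta(\min\{T,\sqrt{LT},(\Lambda D)^{1/3}T^{2/3}\})$. A multiplicative update with one normalization per slot attains the terms that do not contain $L$. A second algorithm, whose running time is exponential in $L$, attains $\sqrt{LT}$. Both also work for arbitrarily varying channels, against a slot-by-slot max–min benchmark. In stationary networks that may remain silent, unknown stochastic constraints can also be met on time average, at a cost inversely proportional to the smallest constraint limit.**

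***Index Terms*— Max–min utility fairness, power control, ACK/NACK feedback, minimax regret, monotonic constraints.**

## I. Introduction

In a wireless network, the reliability of each link depends on all transmit powers through a fading law that is rarely known. What a transmitter reliably observes is whether its packets were acknowledged. A fair power allocation must therefore be learned from noisy bits, and every experiment is paid for by users who are carrying traffic.

When the utilities can be evaluated, the problem is well understood. Building on interference functions [2] and normalized iterations [3], Zheng *et al.* [1] identified a broad nonconvex class of max–min problems, consisting of *competitive* utilities under *monotonic* constraints. They solved it by nonlinear Perron–Frobenius theory, under an additional condition on an associated self-mapping. Related iterations now cover ergodic rates [4]. These methods require a model. In [1], for example, outage is computed from a Rayleigh formula, and stochastic interference constraints are estimated from $10^7$ draws of a known distribution.

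Noisy feedback has been used to meet prescribed targets [5], [6], to estimate channel parameters [7], and to learn fair channel assignments in a collision model [8]. We are not aware of a regret bound for the class in [1]. Treating it as a generic Lipschitz bandit gives regret $T^{(L+1)/(L+2)}$ [9], which is nearly linear even for small networks. The closest recent results show that order $\epsilon^{-3}$ noisy evaluations suffice, and in high dimension are needed, to find an $\epsilon$-fixed point of a max-norm nonexpansive map [10], [11]. They do not control what the users receive during the search, so searching and then committing guarantees only regret $T^{3/4}$. Their converse concerns a single output point, whereas a network may share time among many points.

This work determines the minimax regret for the class, up to logarithmic factors. The contributions are as follows.

1. Suppose that each user lowers its power by a fixed factor after an acknowledgment, and the network then applies the normalization of [1]. This rule has regret that depends only logarithmically on $L$ (Theorem 2).
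2. A second algorithm competes with any finite codebook $\mathcal G$ of feasible power vectors with regret $O(\sqrt{T\ln(L|\mathcal G|)})$ (Theorem 3). This is the rate usually associated with observing every codeword in every slot, although only one power vector is tried.
3. Unknown stochastic constraints can be enforced from one-bit reports, with no cumulative violation at any time (Theorem 4).
4. No policy improves on the better of the first two algorithms by more than logarithmic factors (Theorem 5). In the Lipschitz case, the optimal rate changes from $\sqrt{LT}$ to $T^{2/3}$ at about $L=T^{1/3}$.

Several ingredients are borrowed. Lemma 1 is a version of the usual comparison argument for interference functions [2]. Balanced query points for max-norm contractions are due to [12], [13], and their description by transportation duality appears for tropical medians in [14]. Playing exponential weights against each other is classical [15]. The converse follows the general plan of revealing an instance one stage at a time, as in [16]. The new steps are the use of transportation duality to turn one measurement into an optimistic payoff for every candidate, and a hard instance that withstands both parallel probing and time sharing.

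Section II reviews the tools. Section III presents the model and the algorithms, and Section IV gives the converse. Section V contains case studies, and Section VI concludes. Proofs are collected in the Appendix.

*Notations:* Vector inequalities, exponentials and logarithms are componentwise. We write $(z,\mathbf p_{-i})$ for $\mathbf p$ with its $i$-th entry replaced by $z$. Throughout, $L,T\ge2$. The symbol $\tilde\Theta$ hides logarithmic factors in the problem parameters.

## II. Brief Review of Normalized Iterations and Exponential Weights

For monotonic constraints $g_k(\mathbf p)\le\bar g_k$, the *scale* introduced in [1] is
$$\beta(\mathbf p)=\min\{b:\ g_k(\mathbf p/b)\le\bar g_k\ \ \forall k\}.$$
It is positive on positive vectors, monotone and positively homogeneous [1, Lemma 2]. The algorithm of [1] divides each power by its user's utility and then divides the resulting vector by its scale. We keep the second step and replace the fixed-point analysis by two standard facts.

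*Theorem 1 [17, Ch. 2 and App. A]:*

(a) Let $\boldsymbol\ell_t\in[0,1]^m$, and let $\mathbf w_1$ be a probability vector with entries at least $e^{-H}$. Set $w_{t+1,j}\propto w_{t,j}e^{-\lambda\ell_{t,j}}$ with $\lambda=\sqrt{8H/T}$. Then, for all $j$ and all $t\le T$,
$$\sum_{s\le t}\langle\mathbf w_s,\boldsymbol\ell_s\rangle\le\sum_{s\le t}\ell_{s,j}+\sqrt{HT/2}.$$

(b) Let $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable for a filtration $(\mathcal F_t)$. With probability at least $1-\zeta$, for all $t\le T$,
$$\sum_{s\le t}\big(\mathbb E[X_s\mid\mathcal F_s]-X_s\big)\le\sqrt{T\ln(1/\zeta)/2}.$$

Part (a) follows by telescoping Hoeffding's bound $\ln\sum_jw_{t,j}e^{-\lambda\ell_{t,j}}\le-\lambda\langle\mathbf w_t,\boldsymbol\ell_t\rangle+\lambda^2/8$. Part (b) is the maximal Azuma–Hoeffding inequality.

## III. Learning Max–Min Fairness With Monotonic Constraints

### A. Problem Formulation

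A utility profile is a map $\mathbf U$ from positive power vectors to $[0,1]^L$.

*Assumption 1 (Competitive Utilities):*

- *Competitiveness:* $U_i$ is nondecreasing in $p_i$ and nonincreasing in $p_j$ for $j\ne i$.
- *Directional monotonicity:* $U_i(\lambda\mathbf p)\ge U_i(\mathbf p)$ for $\lambda\ge1$.

These are the weak forms of the corresponding conditions in [1]. Continuity and the Perron–Frobenius conditions of [1] are not required.

*Assumption 2 (Known Monotonic Constraints):* The feasible set is $\mathcal P=\{\mathbf p>\mathbf 0:\beta(\mathbf p)\le1\}$, where $\beta$ is known, positive, monotone and positively homogeneous.

In slot $t$, the network chooses $\mathbf p_t\in\mathcal P$ based on past feedback. The environment chooses an unknown profile $\mathbf U_t$ satisfying Assumption 1. The network then receives and observes $\mathbf Y_t\in[0,1]^L$ with
$$\mathbb E[\mathbf Y_t\mid\mathcal F_t]=\mathbf U_t(\mathbf p_t),$$
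where $\mathcal F_t$ contains the past, $\mathbf p_t$ and $\mathbf U_t$. The entries of $\mathbf Y_t$ may be single bits and may be arbitrarily correlated. The environment is *stationary* if $\mathbf U_t=\mathbf U$ for all $t$.

For a margin $\delta\ge0$, put $U_i^\delta(\mathbf p)=U_i(e^{-\delta}p_i,\mathbf p_{-i})$. The regret against a fixed vector $\mathbf p^*$ is
$$R_T^\delta(\mathbf p^*)=\sum_{t=1}^T\min_iU_{t,i}^\delta(\mathbf p^*)-\min_i\sum_{t=1}^TY_{t,i}.\tag{1}$$
Thus the fairness of the network is measured by cumulative utilities. Comparators are taken from $\mathcal P_D=\mathcal P\cap[e^{-D},1]^L$, and $T$ and $D$ are known. In a stationary environment with $\delta=0$, the largest value of the first term is $T$ times the max–min value over $\mathcal P_D$.

The margin accommodates discontinuous utilities. Call a profile *$\Lambda$-Lipschitz* if each $U_i$ is $\Lambda$-Lipschitz in $\ln p_i$. For such profiles,
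$$R_T^0(\mathbf p^*)\le R_T^\delta(\mathbf p^*)+\Lambda\delta T.\tag{2}$$

### B. General Solution

*Definition 1:* A coordinate $j$ is a *$\delta$-leader* of $\mathbf y$ relative to $\mathbf x$ if $y_j-x_j\ge\max_l(y_l-x_l)-\delta$.

*Lemma 1:* Let Assumptions 1 and 2 hold, let $\mathbf p^*\in\mathcal P$, and let $\mathbf p=e^{\mathbf y}/\beta(e^{\mathbf y})$. Every $\delta$-leader $i$ of $\mathbf y$ relative to $\ln\mathbf p^*$ satisfies $U_i(\mathbf p)\ge U_i^\delta(\mathbf p^*)$.

Hence, whatever direction is tried, some user does as well as under $\mathbf p^*$. The network does not know which user this is. The two algorithms below turn this guarantee for one unknown user into a guarantee for all users. We state them in dimension $d$ for later use. For now, $d=L$. Define
$$B(H,d,\zeta)=1+\sqrt{T/2}\,\Big(\sqrt H+\sqrt{\ln d}+\sqrt{\ln(1/\zeta)}\Big).\tag{3}$$

---
**Algorithm 1** Normalized Multiplicative Update

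Set $\theta=\delta/\ln(dT)$, $\eta=\theta\sqrt{8(D/\theta+\ln d)/T}$ and $\mathbf y_1=\mathbf 0$. In slot $t$:

1. Transmit $\mathbf p_t=e^{\mathbf y_t}/\beta(e^{\mathbf y_t})$ and observe $\mathbf Y_t$.
2. Set $\mathbf y_{t+1}=\mathbf y_t-\eta\mathbf Y_t$.
---

Equivalently, each user updates $p_i\leftarrow p_ie^{-\eta Y_i}$, after which all powers are divided by one common number.

*Theorem 2:* Let Assumptions 1 and 2 hold, let $\delta>0$, and put $H=(D/\delta)\ln(LT)$. For every $\mathbf p^*\in\mathcal P_D$, Algorithm 1 satisfies
$$R_T^\delta(\mathbf p^*)\le B(H,L,\zeta)\ \text{ with probability at least }1-\zeta,\qquad \mathbb ER_T^\delta(\mathbf p^*)\le B(H,L,1).\tag{4}$$

The second algorithm keeps a distribution $\mu_t$ over a finite set $\mathcal G\subset\mathbb R^d$ of candidate log-power vectors. It also keeps a distribution $\nu_t$ over users, which favors those who have received little. It chooses $\mathbf y_t$ so that the leader relative to a candidate drawn from $\mu_t$ has distribution exactly $\nu_t$. Each candidate is then credited with the feedback of its own leader.

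---
**Algorithm 2** Balanced Exponential Weights

Let $\mu_1$ and $\nu_1$ be uniform. Set $\lambda_1=\sqrt{8\ln|\mathcal G|/T}$ and $\lambda_2=\sqrt{8\ln d/T}$. In slot $t$:

1. Find $\pi_t\ge0$ minimizing $\sum_{\mathbf x,j}\pi(\mathbf x,j)x_j$ subject to $\sum_j\pi(\mathbf x,j)=\mu_t(\mathbf x)$ and $\sum_{\mathbf x}\pi(\mathbf x,j)=\nu_{t,j}$. Let $\mathbf y_t$ be optimal dual variables for the second group of constraints.
2. Transmit $\mathbf p_t=e^{\mathbf y_t}/\beta(e^{\mathbf y_t})$ and observe $\mathbf Y_t$.
3. Compute $r_t(\mathbf x)=\sum_j\pi_t(\mathbf x,j)Y_{t,j}/\mu_t(\mathbf x)$ for each $\mathbf x\in\mathcal G$.
4. Set $\mu_{t+1}(\mathbf x)\propto\mu_t(\mathbf x)e^{\lambda_1r_t(\mathbf x)}$ and $\nu_{t+1,j}\propto\nu_{t,j}e^{-\lambda_2Y_{t,j}}$.
---

*Theorem 3:* Let Assumptions 1 and 2 hold. Algorithm 2 satisfies (4) in each of the following cases.

(a) $\mathcal G$ is any finite set, $\mathbf p^*\in\mathcal P$, $\ln\mathbf p^*\in\mathcal G$, $\delta=0$ and $H=\ln|\mathcal G|$.

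(b) $\delta>0$, $\mathcal G=\mathcal G_\delta\triangleq\{0,-\delta,\dots,-\lfloor D/\delta\rfloor\delta\}^L$, $\mathbf p^*\in\mathcal P_D$ and $H=L\ln(1+D/\delta)$.

The transmitted vectors need not be codewords. The linear program has $L|\mathcal G|$ variables, so case (b) is not computationally efficient.

*Remark 1:* Part (a) fails without directional monotonicity. Take two users and $m\ge2$ codewords with $p_1=p_2$. When the powers differ, give utility $1$ to the stronger user and $0$ to the other. When they are equal, give both the same bit, with mean $1/2+\epsilon$ at one hidden codeword and $1/2$ elsewhere. This profile is competitive, but the average utility is that of an $m$-armed bandit. The worst-case regret is therefore $\Omega(\sqrt{mT})$ for $T\ge m$ [18].

### C. Unknown Stochastic Constraints

Suppose now that there are $K\ge1$ additional constraints whose functions are unknown.

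*Assumption 3 (Stochastic Monotonic Constraints):* The environment is stationary. In each slot the network also observes $V_{t,k}\in[0,1]$ with conditional mean $G_k(\mathbf p_t)$, where $G_k$ is unknown and nondecreasing. The limits $\bar g_k\in(0,1]$ are known. The network may remain silent in a slot, in which case $\mathbf Y_t=\mathbf 0$ and $\mathbf V_t=\mathbf 0$.

We give each constraint its own coordinate, so that $d=L+K$. A *run with target* $a\in[0,1]$ starts a fresh copy of Algorithm 1 with margin $\delta/2$, or of Algorithm 2 with $\mathcal G=\mathcal G_{\delta/2}\times\{0\}^K$. Two changes are made. The transmitted vector is
$$\mathbf p_t=\frac{\mathbf q_t}{\max\{1,\beta(\mathbf q_t)\}},\qquad q_{t,i}=\exp\Big(y_{t,i}-\max_ky_{t,L+k}-\frac\delta2\Big),\tag{5}$$
and the updates use, in place of $\mathbf Y_t$, the vector
$$Z_{t,i}=\frac{1+Y_{t,i}-a}2,\qquad Z_{t,L+k}=\frac{1+\bar g_k-V_{t,k}}2.\tag{6}$$
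Let $H=(2D/\delta)\ln(dT)$ or $H=L\ln(1+2D/\delta)$, respectively. Put
$$B=B(H,d,\zeta/T),\qquad n_0=\Big\lceil\frac{2B+1}{\min_k\bar g_k}\Big\rceil.$$
A run is *rejected*, and stops, as soon as one of its sums $\sum(a-Y_{t,i})$ or $\sum(V_{t,k}-\bar g_k)$ exceeds $2B$.

---
**Algorithm 3** Search Over the Fairness Level

Call Visit$(0,0)$ and stop after slot $T$. Visit$(j,a)$ does the following:

1. Remain silent for $n_0$ slots.
2. Perform a run with target $a$ for $2^{j+2}n_0$ slots. If it is rejected, return.
3. Call Visit$(j+1,a+2^{-j-1})$ and then Visit$(j+1,a)$.
---

*Theorem 4:* Let Assumptions 1–3 hold and let $\delta>0$. On every sample path of Algorithm 3, $\mathbf p_t\in\mathcal P\cup\{\mathbf 0\}$ and $\sum_{s\le t}V_{s,k}\le t\bar g_k$ for all $k$ and all $t\le T$. Moreover, for every $\mathbf p^*\in\mathcal P_D$ with $G_k(\mathbf p^*)\le\bar g_k$ for all $k$, with probability at least $1-\zeta$,
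$$R_T^\delta(\mathbf p^*)\le18\,n_0\log_2T.$$

## IV. Converse and Minimax Regret

A hard instance must overcome two obstacles. All users return feedback at once, so different parts of the network can be probed in parallel. In addition, a deficit confined to a few users can be spread thinly by time sharing. The following construction keeps a quarter of its users in deficit while revealing only a few users at a time.

Let $W=\lceil25\ln T\rceil$, and let $M$ be a positive multiple of $4$ with $N=MW\le L$. Partition the first $N$ users uniformly at random into layers $A_1,\dots,A_M$ of size $W$. All remaining users have utility $1$. Write $\mathbf y=\ln\mathbf p$, let $m(\mathbf y)$ be the $(N/2)$-th largest of $y_1,\dots,y_N$, and let $\phi(z)=\min\{1,\max\{0,z/\delta\}\}$. Users in $A_1$ have utility $1/2+\epsilon$. For $i\in A_\ell$ with $\ell\ge2$, set
$$U_i(\mathbf p)=\frac12+\epsilon\,\phi\Big(y_i-\min\Big\{m(\mathbf y),\ \max_{j\in A_{\ell-1}}y_j\Big\}\Big).\tag{7}$$
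The feedback consists of independent bits with these means, and $\beta(\mathbf p)=\max_ip_i$.

A user benefits by exceeding either the median or the whole preceding layer. The second possibility is invisible until that layer has been placed entirely below the median.

*Lemma 2:* Let $M\le T$, $2\delta M\le D$ and $\epsilon=\sqrt{M/(240T)}$. The profile (7) satisfies Assumption 1 and is $(\epsilon/\delta)$-Lipschitz. For every policy, some partition and some $\mathbf p^*\in\mathcal P_D$ give $\mathbb ER_T^\delta(\mathbf p^*)\ge\sqrt{MT}/100$.

Let $\mathcal R^{\rm mar}$ be the smallest bound on $\sup_{\mathbf p^*\in\mathcal P_D}\mathbb ER_T^\delta(\mathbf p^*)$ that a policy can guarantee over all stationary instances satisfying Assumptions 1 and 2. Define $\mathcal R^{\rm Lip}$ in the same way, with zero margin and $\Lambda$-Lipschitz profiles. Policies may be randomized and centralized.

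*Theorem 5:* There are absolute constants $c,C>0$ with the following properties.

(a) If $D\ge2\delta>0$, then
$$c\sqrt{T\min\Big\{T,\frac D\delta,1+\frac L{\ln T}\Big\}}\ \le\ \mathcal R^{\rm mar}\ \le\ C\sqrt{T\min\Big\{T,\frac D\delta\ln(LT),L\ln\Big(1+\frac D\delta\Big)\Big\}}.$$

(b) If $\Lambda D\ge1$, then
$$\mathcal R^{\rm Lip}\ge c\min\Big\{T,\ (\Lambda D)^{1/3}T^{2/3},\ \sqrt{T(1+L/\ln T)}\Big\},$$
$$\mathcal R^{\rm Lip}\le C\min\Big\{T,\ (\Lambda D\ln(LT))^{1/3}T^{2/3},\ \sqrt{LT\ln(1+\Lambda DT)}\Big\}.$$

The lower bounds use only independent one-bit feedback and individual power limits. The upper bounds also hold for nonstationary environments.

## V. Case Studies

The achievability results apply to the following systems. Theorem 5 concerns the whole class, and we do not claim that its lower bounds hold for each particular system.

### A. Case Study I: Outage Fairness Under Unknown Fading

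Let $\mathsf{SINR}_i=h_{ii}p_i/(\sum_{j\ne i}h_{ij}p_j+\sigma_i^2)$. The gains and noise powers are i.i.d. over slots, with any joint law. Let $Y_i=\mathbb 1\{\mathsf{SINR}_i\ge\gamma_i\}$ be the acknowledgment. Assumption 1 holds for each channel realization, and hence for the mean. The margin means that the comparator is evaluated at the thresholds $e^\delta\gamma_i$.

Suppose that the conditional density of $\ln h_{ii}$, given the cross gains and the noise, is at most $\Lambda$. Then the profile is $\Lambda$-Lipschitz. Independent Rayleigh fading on the direct link gives $\Lambda=1/e$, whatever the shadowing and the cross gains.

### B. Case Study II: Cognitive Radio With Interference Reports

In the same model, let primary receiver $k$ report $V_k=1$ when the secondary interference exceeds a positive threshold, and $V_k=0$ otherwise. The probability of this event is nondecreasing in $\mathbf p$ and vanishes in silent slots. Theorem 4 therefore handles the stochastic interference temperature constraints of [1] without channel statistics. The observed fraction of exceedances is at most $\bar g_k$ at all times.

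### C. Case Study III: Nonlinear Power Costs and Arbitrarily Varying Channels

Let $\beta$ describe the nonlinear amplifier and pricing constraints of [1]. Let $Y_{t,i}=\min\{1,\ln(1+\mathsf{SINR}_{t,i})/r_{\max}\}$, where the sequence of channels is arbitrary. Take $\mathbf U_t$ to be this instantaneous throughput, which is $(1/r_{\max})$-Lipschitz. Up to the regret in Theorem 5(b), every user's expected cumulative throughput is at least the sum, over slots, of the worst throughput under any fixed $\mathbf p^*\in\mathcal P_D$.

## VI. Conclusion

For bounded, competitive and directionally monotone utilities, one bit per user and slot suffices to approach max–min fairness in cumulative utility under monotonic constraints. We determined the minimax regret of this task up to logarithmic factors. In large networks, it is attained by a multiplicative update followed by the normalization of [1]. Two questions are left open: whether the rate $\sqrt{LT}$ can be attained in polynomial time, and whether the lower bounds persist when the utilities are restricted to linear SINR models.

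## Appendix

### A. Proof of Lemma 1

Assumption 1 gives the following implication:
$$\rho\ge0,\quad\mathbf p\le e^\rho\mathbf p^*,\quad p_i\ge e^{\rho-\delta}p_i^*\quad\Longrightarrow\quad U_i(\mathbf p)\ge U_i(e^{\rho-\delta}p_i^*,e^\rho\mathbf p^*_{-i})\ge U_i^\delta(\mathbf p^*).\tag{8}$$
The first inequality uses competitiveness, and the second uses directional monotonicity.

Take $\rho=\max_j\ln(p_j/p_j^*)$. Then $\mathbf p\le e^\rho\mathbf p^*$, so $1=\beta(\mathbf p)\le e^\rho\beta(\mathbf p^*)\le e^\rho$ and $\rho\ge0$. Since $\ln\mathbf p$ and $\mathbf y$ differ by a common constant, every $\delta$-leader $i$ has $p_i\ge e^{\rho-\delta}p_i^*$. Now apply (8). ∎

### B. Proofs of Theorems 2 and 3

We prove a statement that also covers the runs of Section III-C.

*Lemma 3:* Let $\mathbf y_t\in\mathbb R^d$ be generated by Algorithm 1 or 2 from feedback $\mathbf Z_t\in[0,1]^d$. Fix $\mathbf x^*$, and let $b_t\in[0,1]$ be $\mathcal F_t$-measurable. Suppose that $\mathbb E[Z_{t,j}\mid\mathcal F_t]\ge b_t$ for every $\delta$-leader $j$ of $\mathbf y_t$ relative to $\mathbf x^*$.

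- For Algorithm 1, assume $\mathbf x^*\in[-D,0]^d$ and put $H=(D/\delta)\ln(dT)$.
- For Algorithm 2, assume that some $\mathbf x^\circ\in\mathcal G$ has $0\le x_j^\circ-x_j^*\le\delta$ for all $j$, and put $H=\ln|\mathcal G|$.

Then, with probability at least $1-\zeta$,
$$\max_{t\le T}\max_j\sum_{s\le t}(b_s-Z_{s,j})\le B(H,d,\zeta).$$
Also, $\mathbb E\max_j\sum_{s\le T}(b_s-Z_{s,j})\le B(H,d,1)$.

*Proof:* It suffices to construct $\mathcal F_{t+1}$-measurable variables $X_t\in[0,1]$ such that
$$\mathbb E[X_t\mid\mathcal F_t]\ge b_t-1/T,\tag{9}$$
$$\sum_{s\le t}X_s\le\min_j\sum_{s\le t}Z_{s,j}+\sqrt{T/2}\,\big(\sqrt H+\sqrt{\ln d}\big)\quad\text{for all }t\le T.\tag{10}$$
The first claim then follows from Theorem 1(b), and the second by taking expectations.

*Algorithm 1.* For the analysis only, define probability vectors
$$w_{t,j}\propto e^{(y_{t,j}-x_j^*)/\theta},$$
and let $X_t=\langle\mathbf w_t,\mathbf Z_t\rangle$. A coordinate that is not a $\delta$-leader has weight at most $e^{-\delta/\theta}=1/(dT)$. The leaders therefore have total weight at least $1-1/T$, which gives (9).

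Next, $w_{t+1,j}\propto w_{t,j}e^{-(\eta/\theta)Z_{t,j}}$ and $w_{1,j}\ge e^{-D/\theta}/d=e^{-(H+\ln d)}$. Since $\eta/\theta=\sqrt{8(H+\ln d)/T}$, Theorem 1(a) gives (10).

*Algorithm 2.* The linear program is feasible and bounded, so it and its dual have optimal solutions. The dual constraints are $y_j+v_{\mathbf x}\le x_j$. By complementary slackness, $\pi_t(\mathbf x,j)>0$ implies
$$y_{t,j}-x_j=-v_{\mathbf x}\ge y_{t,l}-x_l\quad\text{for all }l.$$
For $\mathbf x=\mathbf x^\circ$, each such $j$ satisfies
$$y_{t,j}-x_j^*\ge y_{t,j}-x_j^\circ\ge y_{t,l}-x_l^\circ\ge y_{t,l}-x_l^*-\delta\quad\text{for all }l.$$
Thus $X_t=r_t(\mathbf x^\circ)$ is an average of the feedback of $\delta$-leaders, with $\mathcal F_t$-measurable weights. This gives (9).

The marginal constraints give $\sum_{\mathbf x}\mu_t(\mathbf x)r_t(\mathbf x)=\langle\nu_t,\mathbf Z_t\rangle$. Apply Theorem 1(a) first to $\mu_t$ with losses $1-r_t$, and then to $\nu_t$ with losses $\mathbf Z_t$:
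$$\sum_{s\le t}r_s(\mathbf x^\circ)-\sqrt{HT/2}\le\sum_{s\le t}\langle\nu_s,\mathbf Z_s\rangle\le\min_j\sum_{s\le t}Z_{s,j}+\sqrt{T\ln d/2}.$$
This is (10). ∎

To obtain Theorems 2 and 3, take $\mathbf Z_t=\mathbf Y_t$, $\mathbf x^*=\ln\mathbf p^*$ and $b_t=\min_iU_{t,i}^\delta(\mathbf p^*)$. Lemma 1 verifies the hypothesis on leaders. In Theorem 3(a), take $\mathbf x^\circ=\mathbf x^*$. In Theorem 3(b), round $\mathbf x^*$ up to the grid and use $|\mathcal G_\delta|\le(1+D/\delta)^L$. ∎

### C. Proof of Theorem 4

*Constraints.* Equation (5) gives $\beta(\mathbf p_t)\le1$. Each monitored sum grows by at most one per slot, so it never exceeds $2B+1$ during a run. The preceding silent slots contribute $-n_0\bar g_k\le-(2B+1)$ to $\sum(V_{t,k}-\bar g_k)$. The total is therefore nonpositive at all times.

*Attainable targets are not rejected.* Let $\tau=\min_iU_i^\delta(\mathbf p^*)$ and $\mathbf x^*=(\ln\mathbf p^*,\mathbf 0)$. Consider a slot of a run with $a\le\tau$, and drop the time index. Put
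$$\rho=\max_j(y_j-x_j^*)-\max_ky_{L+k}\ge0.$$
By (5), $\mathbf q\le e^{\rho-\delta/2}\mathbf p^*$. There are two kinds of $(\delta/2)$-leaders.

- If $L+k$ is a leader, then $\rho\le\delta/2$. Hence $\mathbf p\le\mathbf q\le\mathbf p^*$ and $G_k(\mathbf p)\le\bar g_k$.
- If user $i$ is a leader, then $q_i\ge e^{\rho-\delta}p_i^*$. When $\beta(\mathbf q)\le1$, we have $\mathbf p=\mathbf q$, and (8) gives $U_i(\mathbf p)\ge\tau$. When $\beta(\mathbf q)>1$, Lemma 1 gives the same bound, because $i$ is also a leader among the users alone.

By (6), Lemma 3 applies with margin $\delta/2$ and $b_t=1/2$. Conditionally on the history at its start, the run is rejected with probability at most $\zeta/T$. There are at most $T$ runs. Hence, with probability at least $1-\zeta$, no run with $a\le\tau$ is rejected. We work on this event.

*Visited targets.* Let $a_j$ be the largest multiple of $2^{-j}$ in $[0,1)$ that is at most $\tau$. The nodes $(j,a_j)$ form a path from the root of the search tree. None of them is rejected, so no call on this path returns. Since upper children are visited first, every visited node $(j,a)$ has $a\ge a_j\ge\tau-2^{-j}$. Reaching depth $j\ge1$ requires a completed run of $2^{j+1}n_0\le T$ slots. Thus at most $\log_2T$ depths occur.

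*Accounting.* Fix a user $i$. Steps 1 and 2 of a visit with target $a$ and $n$ active slots contribute at least
$$n(a-\tau)-(2B+1)-n_0\ge n(a-\tau)-2n_0$$
to $\sum_t(Y_{t,i}-\tau)$. Charge the fixed cost $2n_0$ of each non-root visit to its parent.

A node with $a\ge\tau+2^{-j}$ then has a nonnegative balance. Indeed, it has visited children only if it completed its run, and in that case $n(a-\tau)\ge4n_0$.

Every other visited node has $\tau-2^{-j}\le a<\tau+2^{-j}$. There are at most two such nodes per depth, and each has balance at least $-8n_0$. Including the fixed cost of the root,
$$\sum_t(\tau-Y_{t,i})\le2n_0+16n_0\log_2T\le18n_0\log_2T.\qquad∎$$

### D. Proof of Lemma 2

*Properties of the instance.* The argument of $\phi$ in (7) is the larger of $y_i-m(\mathbf y)$ and $y_i-\max_{j\in A_{\ell-1}}y_j$. Both are nondecreasing and $1$-Lipschitz in $y_i$, nonincreasing in the other coordinates, and invariant under common shifts. This proves Assumption 1 and the Lipschitz bound.

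Let $\ln p_i^*=-2\delta(M-\ell)$ for $i\in A_\ell$, and let $p_i^*=1$ for $i>N$. Then $\mathbf p^*\in\mathcal P_D$. Each layer exceeds the preceding one by $2\delta$, so $\min_iU_i^\delta(\mathbf p^*)=1/2+\epsilon$.

*A truncated process.* For $k\ge0$, let $\mathbf U^{(k)}$ agree with $\mathbf U$, except that users in layers above $k$ have utility $1/2+\epsilon\phi(y_i-m(\mathbf y))$. This profile depends on the partition only through $A_1,\dots,A_k$.

Call $\mathbf y$ *$k$-regular* if each of $A_k,\dots,A_M$ contains a user $j$ with $y_j\ge m(\mathbf y)$. At a $k$-regular point, $\mathbf U=\mathbf U^{(k)}$.

Split the slots into at most $M/4$ epochs of length at most $n=\lceil4T/M\rceil$. Then $n\le T$ and $n\le5T/M$, so $n\epsilon^2\le1/48$. Let $\tilde P$ be the joint law of the partition and the history when feedback in epoch $k$ is generated by $\mathbf U^{(k)}$. Let $E_k$ be the event that some query in epoch $k$ is not $k$-regular. The true and truncated processes can be coupled to agree up to and including the first such query. Hence $\bigcup_kE_k$ has the same probability under both.

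*Bounding $\tilde P(E_k)$.* Let $Q_k$ be the law up to the end of epoch $k$ obtained from $\tilde P$ by using $\mathbf U^{(k-1)}$ in epoch $k$. Under $Q_k$, given $A_1,\dots,A_{k-1}$, all these queries are independent of the later layers.

The first $k-1$ layers contain at most $N/4$ users. At any query, at least $N/2$ users have $y_j\ge m(\mathbf y)$, so at least $N/4$ of the remaining users do. Each later layer is a uniform $W$-subset of the remaining users. It therefore misses all of these users with probability at most $(3/4)^W$. A union bound gives
$$Q_k(E_k)\le nM(3/4)^W\le T^2(3/4)^W.$$

The laws $\tilde P$ and $Q_k$ differ only in the bits of the $W$ users of $A_k$ during epoch $k$. For Bernoulli means $u,v\in[1/2,1/2+\epsilon]$ with $\epsilon\le1/4$,
$$\frac{u^2}v+\frac{(1-u)^2}{1-v}=1+\frac{(u-v)^2}{v(1-v)}\le1+\frac{16\epsilon^2}3.\tag{11}$$
Conditioning slot by slot, the likelihood ratio up to the end of epoch $k$ satisfies
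$$\mathbb E_{Q_k}\big[(d\tilde P/dQ_k)^2\big]\le e^{16\epsilon^2nW/3}\le e^{W/9}.$$
By the Cauchy–Schwarz inequality,
$$\tilde P(E_k)\le T\exp\Big(-\frac W2\Big(\ln\frac43-\frac19\Big)\Big)\le Te^{-0.08W}\le\frac1T.$$
There are at most $T/4$ epochs. Thus, with probability at least $3/4$, no $E_k$ occurs.

*The regret.* At a $k$-regular query with $k\le M/4$, a user $i\le N$ can have utility above $1/2$ only if it lies in the first $k$ layers or has $y_i>m(\mathbf y)$. There are at most $N/4+N/2$ such users. The average utility of the first $N$ users is then at most $1/2+3\epsilon/4$. At every query, this average is at most $1/2+\epsilon$. Since a minimum is at most an average,
$$\mathbb ER_T^\delta(\mathbf p^*)\ge\frac34\cdot\frac{\epsilon T}4\ge\frac{\sqrt{MT}}{100}.$$
The expectation includes the random partition, so some partition attains the bound. ∎

### E. Proof of Theorem 5

*Upper bounds.* The regret is always at most $T$. Part (a) follows from Theorems 2 and 3(b), because $\ln L\le H$ in both cases.

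For part (b), use (2). Algorithm 2 with $\delta=1/(\Lambda T)$ gives the third term. Algorithm 1 with $\delta=(D\ln(LT)/(\Lambda^2T))^{1/3}$ gives the second term plus $O(\sqrt{T\ln L})$. If $\ln(LT)\le T$, the latter is absorbed because $\Lambda D\ge1$. Otherwise the second term already exceeds $T$.

*A two-user lower bound.* Let $\epsilon=1/(8\sqrt T)$ and $2\delta\le D$. Draw $\sigma\in\{-1,1\}$ uniformly, put $z=\ln(p_1/p_2)$, and define
$$U_1=\tfrac12+\epsilon\phi(2\delta+z-2\sigma\delta),\qquad U_2=\tfrac12+\epsilon\phi(2\delta-z+2\sigma\delta).$$
All other users have utility $1$, and the feedback consists of independent bits. This profile satisfies Assumption 1 and is $(\epsilon/\delta)$-Lipschitz. A comparator with $z=2\sigma\delta$ has $\min_iU_i^\delta=1/2+\epsilon$. Whenever $\sigma z\le0$, one of the two users has utility $1/2$.

The Kullback–Leibler divergence is at most the chi-square divergence. By (11) and the chain rule, the divergence between the two laws of the history is at most $32T\epsilon^2/3=1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. Hence $\Pr(\sigma z_t\le0)\ge1/4$ in every slot. Averaging the two users shows that the expected regret is at least $T\epsilon/8=\sqrt T/64$.

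*Lower bound in (a).* Let $M_0=\min\{T,L/W,D/(2\delta)\}$. If $M_0\ge4$, apply Lemma 2 with $M=4\lfloor M_0/4\rfloor\ge M_0/2$, and use $W\le27\ln T$. If $M_0<4$, then $\min\{T,D/\delta,1+L/\ln T\}$ is bounded by an absolute constant, and the two-user bound suffices.

*Lower bound in (b).* Use the same instances with $\delta=\epsilon/\Lambda$. They are then $\Lambda$-Lipschitz, and $R_T^0\ge R_T^\delta$. In the two-user instance, $2\delta\le D$ follows from $\Lambda D\ge1$. In Lemma 2, the condition $2\delta M\le D$ becomes $M^3\le60(\Lambda D)^2T$. The argument for (a), with $M_0=\min\{T,L/W,(\Lambda D)^{2/3}T^{1/3}\}$, completes the proof. ∎
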